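\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}[section]
\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\ol}{\overline}
\newcommand{\dg}{\mathrm{diag}}

\title{The Shifting Technique Without Breakdown for Algebraic Riccati Equations with an Irreducible M-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shifting restores the quadratic convergence of doubling algorithms for critical nonsymmetric algebraic Riccati equations. It usually destroys the M-matrix structure, however, and the absence of breakdown then has to be assumed. Chiang and Lin removed this assumption for an equation from transport theory, for shifts small enough to keep the structure. We remove it for every equation associated with an irreducible M-matrix. With the usual doubling parameters and shift vectors of the natural signs, single and double shifts of any size up to the optimal one cause no breakdown, and the iterates converge quadratically to the minimal nonnegative solution. The restrictions on size and sign are sharp. We also give a balanced double shift that allows any shift size and any positive Cayley parameter, once the Cayley transform is centered between the two central eigenvalues. For the critical transport equation with the usual quadrature rules, it bounds the inverses in the doubling steps independently of the dimension and asymptotically halves the number of steps. All results are in exact arithmetic.
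\end{abstract}

\pagestyle{myheadings}\thispagestyle{plain}

\section{Introduction}
Consider the nonsymmetric algebraic Riccati equation (NARE)
\begin{equation}\label{NARE}
XCX-XD-AX+B=0,
\end{equation}
where $A\in\mathbb{R}^{m\times m}$, $D\in\mathbb{R}^{n\times n}$ and $B,C^\top\in\mathbb{R}^{m\times n}$. Put
\begin{equation}
M=\bb D&-C\\-B&A\eb,\qquad J=\dg(I_n,-I_m),\qquad H=JM.
\end{equation}
Throughout, $M$ is an irreducible M-matrix, singular or not, and $X$ denotes the minimal nonnegative solution. Such equations occur in fluid queues and in transport theory. The matrix $H$ has two real central eigenvalues $\lambda\ge0\ge\nu$, with eigenvectors
\begin{equation}\label{eigvec}
Hv=\lambda v,\qquad u^\top H=\nu u^\top,\qquad v>0,\qquad Ju>0.
\end{equation}
The equation is \emph{critical} if $\lambda=\nu=0$. A standard instance is the critical transport equation~\cite{JuangLin}, in which $m=n$ and
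\begin{equation}\label{transport}
A=D^\top=\Gamma-eq^\top,\quad B=ee^\top,\quad C=qq^\top,\quad
\Gamma=\dg\Big(\frac1{\omega_i}\Big),\quad q_i=\frac{c_i}{2\omega_i}.
\end{equation}
Here $e$ is the vector of ones, $0<\omega_n<\dots<\omega_1<1$, $c_i>0$ and $\sum_i c_i=1$.

The structure-preserving doubling algorithm (SDA) of Guo, Lin and Xu~\cite{GLX} and its two-parameter version (ADDA) of Wang, Wang and Li~\cite{ADDA} converge quadratically outside the critical case. In the critical case the convergence is linear~\cite{CCGHLX}. There are two kinds of remedy.

The first changes the algorithm or the size of the problem. Examples are deflation~\cite{Deflate} and the two-phase method of~\cite{TwoPhase}. For general pencils, the recent Q-doubling algorithm~\cite{QDA} controls the size of the iterates by permuting coordinates during the iteration.

The second keeps the algorithm and moves the central eigenvalues. This idea goes back to He, Meini and Rhee~\cite{HMR} and was applied to~\eqref{NARE} by Guo, Iannazzo and Meini~\cite{GIM}. One replaces $H$ and $M$ by
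\begin{equation}\label{shift}
\ol H=H+\eta vr^\top+\xi su^\top=\bb\ol D&-\ol C\\ \ol B&-\ol A\eb,\qquad \ol M=J\ol H,
\end{equation}
where $\eta>0\ge\xi$ and $r^\top v=u^\top s=1$. This is a single shift if $\xi=0$ and a double shift otherwise. The acceleration result of~\cite{GIM} holds provided that the algorithm does not break down. As Iannazzo and Poloni point out~\cite[Section~3.1]{IP}, $\ol M$ need not be an M-matrix, so applicability is usually just assumed.

The unconditional results that we know need extra structure. For~\eqref{transport}, a small single shift preserves the M-matrix property~\cite{BIP}. The main theorem of Chiang and Lin~\cite{CL} extends this to the double shift with $r^\top=[e^\top,q^\top]$ and $s^\top=[q^\top,-e^\top]$. If
\begin{equation}\label{Omega}
\eta>0>\xi,\qquad \eta-\xi\le 1/\omega_1,
\end{equation}
then $\ol M$ is a nonsingular M-matrix and the SDA converges quadratically to $X$. For other pairs $\eta>0>\xi$, the matrix $\ol M$ is not even a Z-matrix. Work on entrywise accurate doubling~\cite{Addis,NP} also relies on the sign structure of the iterates. A shifted cyclic reduction for the related problem of M-matrix square roots is analyzed in~\cite{BIMM}.

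We show that the sign structure of $\ol M$ is not needed. For the SDA with Cayley parameter $\gamma$ in the critical case, our results read as follows.
\begin{enumerate}
\item Let $\gamma$ be at least the largest diagonal entry of $M$. If
\[
r\ge0,\qquad Js\ge0,\qquad 0<\eta\le\gamma,\qquad-\gamma\le\xi\le0,
\]
there is no breakdown and the iterates converge quadratically to $X$ (Theorem~\ref{thm:main}). This includes $\eta=-\xi=\gamma$, which minimizes the convergence factor. An arbitrarily small violation of the sign conditions or of the bounds $\pm\gamma$ can cause breakdown (Theorem~\ref{thm:sharp}).
\item Let $\xi=-\eta$, and let the entrywise products $r\circ v$ and $s\circ u$ be equal. Then the same conclusion holds for all $\eta>0$ and $\gamma>0$, without sign conditions. The inverses in the doubling steps have a bound that depends neither on $\gamma$ nor on the step (Theorem~\ref{thm:bal}).
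\end{enumerate}
Theorems~\ref{thm:main} and~\ref{thm:bal} are proved for the two-parameter algorithm. They also cover noncritical equations, given the eigenpairs~\eqref{eigvec}.

The paper is arranged as follows. Section~2 relates doubling to a discrete boundary value problem. Section~3 proves the results above. Section~4 applies them to~\eqref{transport} and obtains explicit error bounds. Section~5 gives two comparisons with the M-matrix approach, and Section~6 concludes.

\section{Preliminaries}
This section collects the facts on M-matrices that we use, describes the algorithm, and gives a criterion for its convergence.

\subsection{Definitions and Theorems}
Inequalities and absolute values are entrywise, and $\rho$ is the spectral radius. We write $(x;y)$ for a stacked vector. The blocks of $v\in\mathbb{R}^{n+m}$ are $v_1\in\mathbb{R}^n$ and $v_2\in\mathbb{R}^m$, and its entries are $v(i)$. The same convention applies to $u$, $r$ and $s$.

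A Z-matrix is a real square matrix with nonpositive off-diagonal entries. It is an M-matrix if its eigenvalues have nonnegative real parts. A matrix of order one counts as irreducible.

\begin{theorem}[\cite{BP}]\label{thm:M}
Let $T$ be an irreducible Z-matrix.
\begin{enumerate}
\item $T$ has a simple real eigenvalue with positive left and right eigenvectors, and all other eigenvalues have strictly larger real parts.
\item If $Tw\ge0$ for some $w>0$, then $T$ is an M-matrix.
\item If $T$ is an M-matrix, its proper principal submatrices are nonsingular M-matrices, and so is its sum with a positive diagonal matrix.
\end{enumerate}
The inverse of a nonsingular M-matrix is nonnegative, and it is positive in the irreducible case.
\end{theorem}

\begin{theorem}[\cite{Guo01,GH}]\label{thm:X}
If $M$ is an irreducible M-matrix, then~\eqref{NARE} has a minimal nonnegative solution $X$. Moreover, $X>0$, and $U=D-CX$ and $V=A-XC$ are irreducible M-matrices.
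\end{theorem}

\subsection{The Doubling Algorithm}
For real parameters $\alpha$ and $\beta$, set
\[
\ol M_+=\ol M+\dg(\alpha I_n,\beta I_m),\qquad
\ol M_-=\dg(\beta I_n,\alpha I_m)-\ol M,
\]
and define $M_\pm$ from $M$ in the same way. The doubling algorithm for $\ol H$ is
\begin{equation}\label{init}
\bb E_0&G_0\\H_0&F_0\eb=\ol M_+^{-1}\ol M_-,
\end{equation}
\begin{equation}\label{sda}
\begin{aligned}
E_{k+1}&=E_k(I-G_kH_k)^{-1}E_k,& G_{k+1}&=G_k+E_k(I-G_kH_k)^{-1}G_kF_k,\\
F_{k+1}&=F_k(I-H_kG_k)^{-1}F_k,& H_{k+1}&=H_k+F_k(I-H_kG_k)^{-1}H_kE_k.
\end{aligned}
\end{equation}
Up to scalar factors in $E_k$ and $F_k$, which do not affect $G_k$ and $H_k$, this is the ADDA; see~\cite{ADDA,NP}. The choice $\alpha=\beta=\gamma$ gives the SDA. A \emph{breakdown} occurs if $\ol M_+$ or some $I-G_kH_k$ is singular.

A \emph{path} of $\ol H$ of length $N$ is a sequence $z_j=(x_j;y_j)$, $0\le j\le N$, with
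\begin{equation}\label{path}
(\alpha I+\ol H)z_{j+1}-(\beta I-\ol H)z_j=0,\qquad 0\le j<N.
\end{equation}
Its \emph{data} are $(x_0,y_N)$. Put $z_j^+=(x_{j+1};y_j)$ and $z_j^-=(x_j;y_{j+1})$. For any sequence,
\begin{equation}\label{inout}
J\big[(\alpha I+\ol H)z_{j+1}-(\beta I-\ol H)z_j\big]=\ol M_+z_j^+-\ol M_-z_j^-.
\end{equation}
The next lemma expresses the classical view of doubling as the joining of two identical layers~\cite{Redheffer}; see~\cite{NP} for a probabilistic version. The definitions above and the lemma also apply when $\eta=\xi=0$.

\begin{lemma}\label{lem:path}
Suppose that, for every $N\ge1$, the only path with zero data is zero. Then there is no breakdown, and every choice of data determines exactly one path of each length. For $N=2^k$, this path satisfies
\begin{equation}\label{scatter}
x_N=E_kx_0+G_ky_N,\qquad y_0=H_kx_0+F_ky_N.
\end{equation}
\end{lemma}
\begin{proof}
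For given data, \eqref{path} is a square linear system, so uniqueness implies existence. For $N=1$, \eqref{inout} shows that $\ol M_+$ is nonsingular and that~\eqref{scatter} holds.

Assume~\eqref{scatter} for $N=2^k$. Let $x=G_kH_kx$ and put $y=H_kx$. The path with data $(0,y)$ ends at $(x;y)$, and the path with data $(x,0)$ starts there. Together they form a path of length $2N$ with zero data, so $x=0$. Hence $I-G_kH_k$ and $I-H_kG_k$ are nonsingular. Applying~\eqref{scatter} to both halves of a path of length $2N$ gives
\[
\begin{aligned}
x_N&=(I-G_kH_k)^{-1}(E_kx_0+G_kF_ky_{2N}),\\
y_N&=(I-H_kG_k)^{-1}(H_kE_kx_0+F_ky_{2N}).
\end{aligned}
\]
Substitution in $x_{2N}=E_kx_N+G_ky_{2N}$ and $y_0=H_kx_0+F_ky_N$ completes the induction.
\end{proof}

\subsection{Spectrum Analysis}
Equation~\eqref{NARE} gives
\[
H\bb I\\X\eb=\bb I\\X\eb U,\qquad \bb-X&I\eb H=-V\bb-X&I\eb.
\]
Let $\lambda\ge0$ and $-\nu\ge0$ be the eigenvalues of smallest real part of $U$ and $V$, respectively. Choose $v_1>0$ and $u_2<0$ with $Uv_1=\lambda v_1$ and $u_2^\top V=-\nu u_2^\top$, and set
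\begin{equation}\label{Xv}
v_2=Xv_1,\qquad u_1^\top=-u_2^\top X.
\end{equation}
Then~\eqref{eigvec} holds and $u^\top v=0$. The matrices $M-\lambda J$ and $M-\nu J$ are irreducible singular M-matrices, so~\eqref{eigvec} determines $v$ and $u$ up to scale, without knowledge of $X$. The critical case is the one in which $0$ is a multiple eigenvalue of $H$. Equivalently, $H$ is singular and its left and right null vectors are orthogonal.

As in~\cite{GIM}, \eqref{Xv} implies
\begin{equation}\label{inv}
\ol H\bb I\\X\eb=\bb I\\X\eb\ol U,\qquad \bb-X&I\eb\ol H=-\ol V\bb-X&I\eb,
\end{equation}
where
\begin{equation}\label{UV}
\ol U=U+\eta v_1(r_1^\top+r_2^\top X),\qquad \ol V=V-\xi(s_2-Xs_1)u_2^\top.
\end{equation}
In particular, $X$ solves the shifted NARE. By Brauer's theorem~\cite{Brauer}, the spectra of $\ol U$ and $\ol V$ are those of $U$ and $V$, with $\lambda$ replaced by $\lambda+\eta$ and $-\nu$ by $-\nu-\xi$. Our parameters will always satisfy $\alpha+\lambda>0$ and $\beta-\nu>0$, so we may define
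\[
R=(\alpha I+\ol U)^{-1}(\beta I-\ol U),\qquad
S=(\beta I+\ol V)^{-1}(\alpha I-\ol V),\qquad \varrho=\rho(R)\rho(S).
\]
We call $\varrho$ the convergence factor. The error identity in the next lemma is of a standard type; compare~\cite{GIM,GLX}.

\begin{lemma}\label{lem:conv}
Assume the hypothesis of Lemma~\ref{lem:path}. Assume also that $\{G_k\}$ is bounded and that $\varrho<1$. Then the following hold.
\begin{enumerate}
\item $X-H_k=S^{2^k}X(I-G_kX)R^{2^k}$.
\item The dual equation $Y\ol BY-Y\ol A-\ol DY+\ol C=0$ has a solution $\ol Y$, and
\[
\limsup_{k\to\infty}\|H_k-X\|^{1/2^k}\le\varrho,\qquad
\limsup_{k\to\infty}\|G_k-\ol Y\|^{1/2^k}\le\varrho.
\]
\item The inverses in~\eqref{sda} are bounded uniformly in $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N=2^k$. By~\eqref{inv}, $z_j=(R^jx;XR^jx)$ is a path for every $x$. Hence
\begin{equation}\label{ids}
E_k=(I-G_kX)R^N,\qquad X-H_k=F_kXR^N.
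\end{equation}
Also by~\eqref{inv}, every path satisfies $y_0-Xx_0=S^N(y_N-Xx_N)$. Taking $x_0=0$ gives $F_k=S^N(I-XG_k)$. This proves part~1 and the estimate for $H_k$.

The spectra of $\ol U$ and $-\ol V$ are disjoint. So there is an $(n+m)\times m$ matrix $Z=(Z_1;Z_2)$ with $\ol HZ=-Z\ol V$ and $Z_2-XZ_1=I$. The columns of $ZS^{N-j}$ form paths, whence
\[
Z_1-G_kZ_2=E_kZ_1S^N=(I-G_kX)R^NZ_1S^N\longrightarrow0.
\]
If $Z_2y=0$, it follows that $Z_1y=0$, and so $y=0$. Thus $\ol Y=Z_1Z_2^{-1}$ exists, and the display gives the estimate for $G_k$. The columns of $(\ol Y;I)$ span an invariant subspace of $\ol H$, so $\ol Y$ solves the dual equation. Finally, $I-X\ol Y=Z_2^{-1}$ is nonsingular, and hence so is $I-\ol YX$. This gives part~3.
\end{proof}

\section{Properties of the Shifted NARE}
We verify the hypotheses of Lemma~\ref{lem:conv} for two families of shifts. The first argument uses a maximum principle for the \emph{unshifted} matrix. The second uses an energy identity.

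\subsection{Single and Double Shifts with Sign Conditions}
Assume the usual conditions on the parameters, stated for the original matrix:
\begin{equation}\label{par}
\alpha\ge\max_i a_{ii},\qquad \beta\ge\max_i d_{ii}.
\end{equation}
Every row and column of $M$ has a negative off-diagonal entry. So the equations $Mv=\lambda Jv$ and $(Ju)^\top M=\nu u^\top$ give $\lambda<d_{ii}\le\beta$ and $-\nu<a_{ii}\le\alpha$. The numbers
\[
\theta=\frac{\beta-\lambda}{\alpha+\lambda},\qquad\tau=\frac{\alpha+\nu}{\beta-\nu}
\]
are therefore positive, and $\theta\tau\le1$. We consider shifts~\eqref{shift} with
\begin{equation}\label{range}
r\ge0,\qquad Js\ge0,\qquad 0<\eta\le\beta-\lambda,\qquad 0\le-\xi\le\alpha+\nu.
\end{equation}

Call $z_0,\dots,z_N$ a \emph{supersolution} if $M_+z_j^+\ge M_-z_j^-$ for $0\le j<N$. Equality holds for paths of $H$, such as $\theta^jv$.

\begin{lemma}\label{lem:max}
Assume~\eqref{par}. A supersolution with $x_0\ge0$ and $y_N\ge0$ is nonnegative. Moreover, either it is identically zero or $z_j^+>0$ for all $0\le j<N$.
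\end{lemma}
\begin{proof}
We have $M_+^{-1}>0$, and $M_-\ge0$ has no zero column. Suppose first that the supersolution is nonnegative. Then $M_+z_j^+\ge M_-z_j^-\ge0$, so $z_j^+$ is either zero or positive, and it is positive if $z_j^-\ne0$. If $z_j^+>0$, then $z_{j-1}^-$ and $z_{j+1}^-$ are nonzero whenever they are defined. Positivity therefore spreads to all $j$, which proves the alternative.

In general, let $\varepsilon\ge0$ be the least number with $z_j+\varepsilon\theta^jv\ge0$ for all $j$. If $\varepsilon>0$, this nonnegative supersolution has positive data. By the alternative, all its other entries are positive as well. This contradicts the minimality of $\varepsilon$.
\end{proof}

We now turn a path $\bar z_j=(\bar x_j;\bar y_j)$ of $\ol H$ into a supersolution. Put $\phi_j=u^\top\bar z_j$. Since $u^\top\ol H=(\nu+\xi)u^\top$,
\[
(\beta-\nu-\xi)\phi_j=(\alpha+\nu+\xi)\phi_{j+1}.
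\]
By~\eqref{range}, each $\phi_j$ is a nonnegative multiple of $\phi_N$. After changing the sign of the path if necessary, we have $\phi_j\ge0$ for all $j$. Such a path is called \emph{oriented}.

A \emph{lift} of an oriented path is a sequence $z_j=(x_j;y_j)=\bar z_j+t_jv$ whose scalars satisfy
\begin{equation}\label{lift}
(\alpha+\lambda)t_{j+1}-(\beta-\lambda)t_j=\eta r^\top(\bar z_j+\bar z_{j+1}).
\end{equation}
Either $t_0$ or $t_N$ may be prescribed, and adding a multiple of $\theta^j$ to $t_j$ gives another lift. From~\eqref{shift}, \eqref{path} and~\eqref{lift},
\[
J\big[(\alpha I+H)z_{j+1}-(\beta I-H)z_j\big]=-\xi(\phi_j+\phi_{j+1})Js\ge0.
\]
So every lift is a supersolution. Since $u^\top v=0$ and $r^\top v=1$, every lift also satisfies
\begin{align}
u_1^\top x_0+u_2^\top y_0&=\phi_0\ge0,\label{flux}\\
(\alpha+\lambda+\eta)t_{j+1}&=(\beta-\lambda-\eta)t_j+\eta r^\top(z_j+z_{j+1}).\label{trec}
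\end{align}
All coefficients in~\eqref{trec} are nonnegative. The next lemma uses these two relations to control the lift at the end where it is not prescribed.

\begin{lemma}\label{lem:lift}
Assume~\eqref{par} and~\eqref{range}. Let $\varepsilon\ge0$, and consider a lift of an oriented path such that either
\begin{itemize}
\item[a.] $\bar x_0=0$, $|\bar y_N|\le\varepsilon v_2$ and $t_N=\varepsilon$, or
\item[b.] $|\bar x_0|\le\varepsilon v_1$, $\bar y_N=0$ and $t_0=\varepsilon$.
\end{itemize}
Then $z_j\ge0$ and $t_j\ge0$ for all $j$.
\end{lemma}
\begin{proof}
In case (a), suppose that $t_0<0$. Adding a positive multiple of $\theta^j$ gives a lift with $t_0=0$ and $t_N>\varepsilon$. It has $x_0=0$ and $y_N>0$, so $y_0>0$ by Lemma~\ref{lem:max}. Since $u_2<0$, this contradicts~\eqref{flux}.

In case (b), suppose that $t_N<0$. Adding a positive multiple of $\theta^j$ gives a lift with $t_N=0$ and $t_0>\varepsilon$. It has $x_0>0$ and $y_N=0$. By Lemma~\ref{lem:max} it is nonnegative, and $z_{N-1}+z_N\ge z_{N-1}^+>0$. Then~\eqref{trec} gives $t_N>0$, a contradiction.

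In both cases, therefore, $t_0\ge0$ and $t_N\ge0$, and the data of the original lift are nonnegative. Lemma~\ref{lem:max} gives $z_j\ge0$, and~\eqref{trec} gives $t_j\ge0$.
\end{proof}

Let $R_\circ$ and $S_\circ$ be the matrices $R$ and $S$ for $\eta=\xi=0$. We have $(\alpha I+U)^{-1}>0$, and $\beta I-U\ge0$ has no zero column. (For $n=1$ it equals $\beta-\lambda$.) Hence $R_\circ>0$, and likewise $S_\circ>0$. Their Perron roots are $\theta$ and $\tau$. Let $\theta_2<\theta$ and $\tau_2<\tau$ be the largest moduli of their remaining eigenvalues, taken to be zero if there are none. Finally, put
\[
\chi=\max_{1\le i\le n,\ 1\le l\le n+m}\frac{(M_+^{-1})_{il}}{v(i)\,(r^\top M_+^{-1})_l}.
\]
The denominators are positive because $r\ge0$ and $r\neq0$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $M$ be an irreducible M-matrix, and assume~\eqref{par} and~\eqref{range}. Then the doubling algorithm for $\ol H$ does not break down, and
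\begin{equation}\label{Gbound}
|G_k|v_2\le\max\Big\{1,\ \chi\,\frac{\alpha+\lambda+\eta}{\eta}-1\Big\}\,v_1,\qquad k\ge0.
\end{equation}
All conclusions of Lemma~\ref{lem:conv} hold. In particular, $H_k$ converges quadratically to $X$, with convergence factor
\begin{equation}\label{rate}
\varrho=\max\Big\{\theta_2,\frac{\beta-\lambda-\eta}{\alpha+\lambda+\eta}\Big\}\,
\max\Big\{\tau_2,\frac{\alpha+\nu+\xi}{\beta-\nu-\xi}\Big\}<\theta\tau\le1.
\end{equation}
\end{theorem}
\begin{proof}
Take a path of $\ol H$ with $\bar x_0=0$ and $|\bar y_N|\le\varepsilon v_2$. We may assume that it is oriented. Consider its lift with $t_N=\varepsilon$. Lemma~\ref{lem:lift}(a) and~\eqref{trec} with $j=N-1$ give
\begin{equation}\label{key}
\eta\, r^\top z_{N-1}^+\le(\alpha+\lambda+\eta)\varepsilon.
\end{equation}

Let $\varepsilon=0$. Then $z_{N-1}^+$ is not positive, so the lift is zero by Lemma~\ref{lem:max}. From $x_0=t_0v_1$ we get $t_0=0$, and~\eqref{trec} gives $t_j=0$ for all $j$. The path is therefore zero, and Lemma~\ref{lem:path} excludes breakdown.

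Now let $\varepsilon=1$ and $N=2^k$. Since $M_+z_{N-1}^+\ge0$, the vector $z_{N-1}^+$ is a nonnegative combination of the columns of $M_+^{-1}$. Its first block therefore satisfies
\[
0\le x_N\le\chi\,(r^\top z_{N-1}^+)\,v_1.
\]
We have $G_k\bar y_N=x_N-v_1$, and $\bar y_N$ is arbitrary subject to $|\bar y_N|\le v_2$. So~\eqref{key} gives~\eqref{Gbound}.

The formula for $\varrho$ follows from the spectra of $\ol U$ and $\ol V$. Its first factor is less than $\theta$, and its second is at most $\tau$. Lemma~\ref{lem:conv} now applies.
\end{proof}

The choice $\eta=\beta-\lambda$, $\xi=-(\alpha+\nu)$ is allowed and gives $\varrho=\theta_2\tau_2$. For the given $\alpha$ and $\beta$, no shift~\eqref{shift} has a smaller factor, because the other eigenvalues do not move.

If $r_1>0$, then $\chi\le1/\min_{i\le n}r(i)v(i)$. For example, take a critical equation, $\alpha=\beta=\eta$, $r_2=0$ and $r(i)=1/(nv(i))$ for $i\le n$. Then $|G_k|v_2\le(2n-1)v_1$, whatever $M$ is.

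The initialization is often written with the inverses of $\ol A+\beta I$ and $\ol D+\alpha I$, and these also exist. Indeed, $A+\beta I-\eta v_2r_2^\top$ is a proper principal submatrix of the irreducible Z-matrix
\[
M-\lambda J+\dg\big(0,(\beta-\lambda)I-\eta v_2r_2^\top\big),
\]
which maps $v$ to a nonnegative vector. By Theorem~\ref{thm:M}, the submatrix has a nonnegative inverse. Adding the nonnegative rank-one matrix $-\xi s_2u_2^\top$ multiplies its determinant by a number at least one and produces $\ol A+\beta I$. For $\ol D+\alpha I$, argue in the same way with $M-\nu J+\dg((\alpha+\nu)I+\xi s_1u_1^\top,0)$ and the left vector $Ju$.

The estimate~\eqref{rate} is asymptotic. The next theorem shows that a shift cannot cause large errors in the early steps either. For $m\times n$ matrices, define the norm
\[
\|Z\|_*=\max_{|x|\le v_1}|u_2|^\top|Zx|.
\]

\begin{theorem}\label{thm:comp}
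Under the assumptions of Theorem~\ref{thm:main}, let $H_k^\circ$ be the iterates for the unshifted equation with the same $\alpha$ and $\beta$. Then
\[
\|X-H_k\|_*\le4\|X-H_k^\circ\|_*,\qquad k\ge0.
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:max} and~\ref{lem:path}, the unshifted iterates exist and are nonnegative. As in~\eqref{ids}, $X-H_k^\circ=F_k^\circ XR_\circ^N\ge0$, where $N=2^k$.

Take a path of $\ol H$ with $|\bar x_0|\le v_1$ and $\bar y_N=0$, which we may assume to be oriented. Its lift with $t_0=1$ has $0\le x_0\le2v_1$, and $y_N\ge0$ by Lemma~\ref{lem:lift}(b). Subtract the path of $H$ with data $(x_0,0)$ and apply Lemma~\ref{lem:max}. This gives $d:=y_0-H_k^\circ x_0\ge0$. Put $d'=(X-H_k^\circ)x_0\ge0$. By~\eqref{Xv} and~\eqref{flux},
\[
(X-H_k)\bar x_0=Xx_0-y_0=d'-d,\qquad |u_2|^\top(d'-d)=\phi_0\ge0.
\]
Hence $|u_2|^\top|d'-d|\le2|u_2|^\top d'\le4|u_2|^\top(X-H_k^\circ)v_1$, which is the claim.
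\end{proof}

We close this subsection by showing that~\eqref{range} is sharp.

\begin{theorem}\label{thm:sharp}
Consider the four conditions $\eta\le\beta-\lambda$, $-\xi\le\alpha+\nu$, $r\ge0$ and $Js\ge0$. For each of them there are critical equations with $m=n=2$, and double shifts, with the following properties. That condition is violated by an arbitrarily small amount, the other three hold, and the SDA breaks down with $\gamma$ equal to the largest diagonal entry of $M$.
\end{theorem}
\begin{proof}
Let $e=(1;1)$, $f=(1;-1)$, $0<\varepsilon<1$ and
\[
M=\varepsilon\, ff^\top\otimes I_2+(1-\varepsilon)\,I_2\otimes ff^\top .
\]
This is an irreducible singular M-matrix with unit diagonal, so $\gamma=1$. The equation is critical, with $v=e\otimes e$ and $u=f\otimes e$. Take
\[
r=\tfrac12(-\delta;1+\delta)\otimes e,\qquad Js=\tfrac12(1+\delta';-\delta')\otimes e.
\]
The subspace $\mathbb{R}^2\otimes e$ is invariant under $J$ and $\ol M$, and the eigenvalues of $\ol H$ on it are $\eta$ and $\xi$. So the restriction of $\ol M$ has determinant $-\eta\xi$. Its trace is $2\varepsilon-\eta(1+2\delta)+\xi(1+2\delta')$. The restriction of $\ol M_+=\ol M+I$ therefore has determinant
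\[
(1-\eta)(1+\xi)+2(\varepsilon-\delta\eta+\delta'\xi).
\]
This vanishes when $(\eta,\xi,\delta,\delta')$ is any of
\[
(1+4\varepsilon,-\tfrac12,0,0),\quad(\tfrac12,-1-4\varepsilon,0,0),\quad(1,-1,\varepsilon,0),\quad(1,-1,0,\varepsilon).
\]
For small $\varepsilon$, these are the four required examples.
\end{proof}

\subsection{Balanced Double Shift}
The restrictions on size and sign disappear when the two shifts are matched, and so does the lower bound~\eqref{par}. Let
\[
W=\dg(W_1,W_2)=\dg\big(|u(i)|/v(i)\big),\qquad\text{so that}\qquad WJv=u.
\]
Write $\|z\|_W=(z^\top Wz)^{1/2}$. We use the same symbol for the norms defined by $W_1$ and $W_2$ on the two blocks, and for the induced operator norms. This weight is the one customarily used to prove diagonal semistability of an irreducible singular M-matrix.

We call~\eqref{shift} \emph{balanced} if
\begin{equation}\label{balanced}
\xi=-\eta,\qquad r=WJs.
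\end{equation}
Every $r$ with $r^\top v=1$ and every $\eta>0$ define a balanced shift, since $s=JW^{-1}r$ satisfies $u^\top s=1$. Put $\mu=(\lambda+\nu)/2$ and $K=\ol H-\mu I$, and let $Q$ be the symmetric part of $WJK$.

\begin{lemma}\label{lem:Q}
For a balanced shift, $Q$ is positive semidefinite and its kernel is spanned by $v$. There is a number $\kappa\ge1$ such that
\begin{equation}\label{kappa}
w^\top WKw+\kappa\, w^\top Qw\ge0\qquad\text{for all }w\in\mathbb{R}^{n+m}.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{balanced},
\[
WJK=W(M-\mu J)+\eta(ur^\top-ru^\top).
\]
The last term is skew-symmetric, so $Q=\frac12(WM+M^\top W)-\mu WJ$. This is a symmetric irreducible Z-matrix, and $Qv=\frac12(\lambda u+\nu u)-\mu u=0$. Theorem~\ref{thm:M} gives the first assertion.

Next, $Kv=(\eta+\lambda-\mu)v$ and $\eta+\lambda-\mu>0$. Write $w=\sigma v+h$ with $h^\top v=0$. There are positive constants $b_1,b_2,b_3$ such that
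\[
w^\top WKw\ge b_1\sigma^2-b_2|\sigma|\|h\|_2-b_2\|h\|_2^2,\qquad w^\top Qw\ge b_3\|h\|_2^2.
\]
Completing the square in $\sigma$ proves~\eqref{kappa} for large $\kappa$.
\end{proof}

\begin{theorem}\label{thm:bal}
Let $M$ be an irreducible M-matrix. Consider a balanced shift with any $\eta>0$, and let $\kappa\ge1$ satisfy~\eqref{kappa}. For any $\gamma>0$, take $\alpha=\gamma-\mu$ and $\beta=\gamma+\mu$; in the critical case this is the SDA. Then there is no breakdown, $\varrho<1$, and all conclusions of Lemma~\ref{lem:conv} hold. Moreover, for every $k$,
\begin{equation}\label{contr}
\left\|\bb E_k&G_k\\H_k&F_k\eb\right\|_W\le1,\qquad \|G_k\|_W\le\frac{\kappa}{\kappa+1},
\end{equation}
and both inverses in~\eqref{sda} have $W$-norm at most $\kappa+1$.
\end{theorem}
\begin{proof}
For a path of $\ol H$, put $w_j=z_j+z_{j+1}$. Equation~\eqref{path} reads $\gamma(z_j-z_{j+1})=Kw_j$. So every symmetric matrix $T$ satisfies
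\begin{equation}\label{energy}
z_0^\top Tz_0-z_N^\top Tz_N=\frac1\gamma\sum_{j=0}^{N-1}w_j^\top TKw_j .
\end{equation}
With $T=WJ$ this becomes
\begin{equation}\label{passive}
\|x_0\|_W^2+\|y_N\|_W^2=\|x_N\|_W^2+\|y_0\|_W^2+\frac1\gamma\sum_{j=0}^{N-1}w_j^\top Qw_j.
\end{equation}
If the data vanish, then $z_0=0$ and each $w_j$ is a multiple of $v$. Consequently,
\[
2\gamma z_j=(\gamma I+K)w_j=(\gamma+\eta+\lambda-\mu)w_j.
\]
Thus $z_j=0$ implies $w_j=0$ and $z_{j+1}=0$, and the path is zero. Lemma~\ref{lem:path} excludes breakdown, and~\eqref{passive} gives the first inequality in~\eqref{contr}.

Now take $T=W(I+\kappa J)$. The right side of~\eqref{energy} is nonnegative by~\eqref{kappa}. For $x_0=0$ we obtain
\[
(\kappa+1)\|x_N\|_W^2-(\kappa-1)\|y_N\|_W^2\le-(\kappa-1)\|y_0\|_W^2\le0.
\]
Hence $\|G_k\|_W^2\le(\kappa-1)/(\kappa+1)\le\kappa^2/(\kappa+1)^2$. Since $\|H_k\|_W\le1$, the Neumann series bounds both inverses by $\kappa+1$.

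Finally, $R$ and $S$ are the images of $\ol U-\mu I$ and $\ol V+\mu I$ under $t\mapsto(\gamma-t)/(\gamma+t)$. All eigenvalues of these two matrices have real parts greater than $(\lambda-\nu)/2\ge0$. So $\rho(R)<1$ and $\rho(S)<1$, and Lemma~\ref{lem:conv} applies.
\end{proof}

Here too the diagonal blocks of $\ol M_+$ are nonsingular, because the symmetric part $Q+\gamma W$ of $W\ol M_+$ is positive definite.

\section{Advantages of the Shifting Technique for the Transport Equation}
We return to~\eqref{transport} and the SDA, with the vectors used in~\cite{CL}:
\begin{equation}\label{CLvec}
v=(\Gamma^{-1}q;\Gamma^{-1}e),\quad u=(\Gamma^{-1}e;-\Gamma^{-1}q),\quad r=(e;q),\quad s=(q;-e).
\end{equation}

Theorem~\ref{thm:main} contains the convergence guarantee of~\cite{CL}. To see this, assume~\eqref{Omega}, and let $\gamma$ be at least every diagonal entry of the Z-matrix $\ol M$. These entries are $d_{ii}\pm(\eta+\xi)c_i/2$, so~\eqref{par} holds. The first row of $\ol Mv=\eta Jv$ gives $\eta\le\gamma$, and the last column of $(Ju)^\top\ol M=\xi u^\top$ gives $-\xi\le\gamma$. The triangle~\eqref{Omega} is thus replaced by a square of side $\gamma\ge1/(2\omega_n)$.

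We have $W_1=\dg(1/q_i)=W_2^{-1}$ and $r=WJs$. So the shift is balanced whenever $\xi=-\eta$, and $\gamma$ may then be chosen freely. In part (b) below we take the geometric mean of the ends of an interval containing the spectrum of $\ol U$. This is the classical choice for a Cayley transform; see~\cite{Optimal} for parameter selection in doubling. Put
\[
\bar\omega=\sum_{i=1}^nc_i\omega_i,\qquad \zeta=\omega_1/\bar\omega .
\]
If the quadrature rule $(c_i,\omega_i)$ integrates linear functions on $[0,1]$ exactly, then $\bar\omega=1/2$ and $\zeta<2$.

\begin{theorem}\label{thm:tr}
Consider~\eqref{transport} and~\eqref{CLvec} with $\xi=-\eta<0$. Then~\eqref{kappa} holds with
\begin{equation}\label{kappatr}
\kappa=1+\eta\omega_1+\frac{(1+\eta\omega_1)^2}{4\eta\bar\omega}.
\end{equation}
For $\eta=1/(2\omega_1)$, the SDA has the following properties at every step $k$.
\begin{itemize}
\item[a.] For every $\gamma>0$, both inverses in~\eqref{sda} have $W$-norm at most $\kappa+1=\frac52+\frac98\zeta$.
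\item[b.] If $\gamma=(2\omega_1\omega_n)^{-1/2}$, then
\[
\|X-H_k\|_W\le16\,\zeta\exp\big(-2^k\sqrt{8\omega_n/\omega_1}\big).
\]
\item[c.] If $\gamma\ge\max_id_{ii}$, then
\[
\|X-H_k\|_W\ge\frac1{\kappa+1}\Big(\frac{\omega_1-\omega_n}{\omega_1+\omega_n}\Big)^{2^{k+1}}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
To prove~\eqref{kappatr}, change coordinates by $W^{1/2}$, so that the weight becomes $I$. Let $L=\dg(\Gamma,\Gamma)$ and $p=(\sqrt q;\sqrt q)$, with entrywise square roots. In these coordinates,
\[
M=L-pp^\top,\qquad v=L^{-1}p,\qquad \ol H=JM+\eta vp^\top-\eta Jpv^\top J,
\]
and
\[
p^\top v=1,\qquad p^\top Jv=0,\qquad v^\top v=\bar\omega,\qquad v^\top L^{-1}v\le\omega_1^2.
\]
Write $w=\sigma v+h$ with $p^\top h=0$, and put $t=(h^\top Lh)^{1/2}$. Then $Mw=Lh$ and $w^\top Qw=t^2$. By the Cauchy--Schwarz inequality, $|p^\top Jh|\le t$, and both $|v^\top h|$ and $|v^\top Jh|$ are at most $\omega_1t$. Therefore
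\begin{align*}
w^\top\ol Hw&=\sigma p^\top Jh+h^\top JLh+\eta\sigma(\sigma\bar\omega+v^\top h)-\eta(p^\top Jh)(v^\top Jh)\\
&\ge\eta\bar\omega\sigma^2-(1+\eta\omega_1)(|\sigma|t+t^2)\ \ge\ -\kappa t^2 .
\end{align*}
This proves~\eqref{kappatr}. Part (a) follows from Theorem~\ref{thm:bal}.

For part (b), return to the original coordinates. The matrix $X^\top$ also solves~\eqref{NARE}, so $X=X^\top$ by minimality. Put $\ell=e+Xq\ge e$. As in~\cite{Lu}, the equation reads $\Gamma X+X\Gamma=\ell\ell^\top$, whence
\[
X_{ij}=\frac{\ell_i\ell_j\omega_i\omega_j}{\omega_i+\omega_j}\ge\frac{\ell_i\omega_i\omega_j}{2\omega_1}.
\]
The identity $Xv_1=v_2$ says that $\sum_jX_{ij}c_j/2=\omega_i$. It follows that $\ell_i\le4\zeta$.

By~\eqref{UV},
\[
\ol U=\ol V^\top=\Gamma-\hat q\ell^\top,\qquad \hat q=(I-\eta\Gamma^{-1})q,\qquad q/2\le\hat q\le q.
\]
Let $T=\dg(\ell_i/\hat q_i)$. Then $T\ol U=T\Gamma-\ell\ell^\top$. So $\ol U$ is self-adjoint for the weight $T$, and its eigenvalues are at most $1/\omega_n$. They are at least $\eta$, because $\ol U$ is an irreducible Z-matrix with $\ol Uv_1=\eta v_1$. With $\delta=\sqrt{\eta\omega_n}$, our choice of $\gamma$ gives
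\[
\rho(R)\le\frac{1-\delta}{1+\delta}\le\exp(-2\delta).
\]
Since $W_1\le T\le8\zeta W_1$, $S=R^\top$ and $W_2=W_1^{-1}$, we have for $N=2^k$
\[
\|S^N\|_W=\|R^N\|_W\le\sqrt{8\zeta}\,\exp(-2\delta N).
\]
By~\eqref{contr} and the convergence of $H_k$, both $G_k$ and $X$ have $W$-norm at most one. Part (b) now follows from Lemma~\ref{lem:conv}(1).

For part (c), put $\vartheta=(\gamma-\eta)/(\gamma+\eta)$. Since $\gamma\ge d_{nn}\ge1/(2\omega_n)$, we have $\vartheta\ge(\omega_1-\omega_n)/(\omega_1+\omega_n)$. Also $Rv_1=\vartheta v_1$ and $u_2^\top S=\vartheta u_2^\top$. Lemma~\ref{lem:conv}(1), \eqref{Xv} and $u=WJv$ give
\[
v_2^\top W_2(X-H_k)v_1=\vartheta^{2N}\,v_1^\top W_1(v_1-G_kv_2).
\]
The relation $u^\top v=0$ means that $\|v_1\|_W=\|v_2\|_W$. Hence $\|X-H_k\|_W\ge\vartheta^{2N}(1-\|G_k\|_W)$, and~\eqref{contr} completes the proof.
\end{proof}

Suppose that $\zeta\le2$. Then the bound in (a) is less than $5$ for every $n$. Fix a tolerance below $1/5$ and let $\omega_1/\omega_n\to\infty$. By (c), the customary parameter needs at least $\log_2(\omega_1/\omega_n)-O(1)$ steps. By (b), the smaller parameter needs at most $\frac12\log_2(\omega_1/\omega_n)+O(1)$ steps.

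\section{Examples and Comparisons}
The following two examples illustrate the range of the theorems. They are analytical, and we report no floating-point experiments.

\begin{example}\rm
Suppose that every row and column of $C$ contains a zero, and that every column of $D$ contains an off-diagonal zero. This happens, for instance, when $m=n\ge4$, $C$ is diagonal and $D$ is tridiagonal. Let $r\ge0$, $Js\ge0$ and $\eta>0\ge\xi$. Then
\[
\ol C=C-\eta v_1r_2^\top-|\xi|\,s_1|u_2|^\top,
\]
so $\ol C\ge0$ forces $r_2=0$ and $\xi s_1=0$. In that case $r_1\ne0$, and $\ol D=D+\eta v_1r_1^\top$ has a positive off-diagonal entry. Thus no such shift, however small, leaves $\ol M$ a Z-matrix. Theorem~\ref{thm:main} nevertheless covers the whole range~\eqref{range}.
\end{example}

\begin{example}\rm
The largest test in~\cite{CL} uses~\eqref{transport} with $n=256$, the four-point Gauss--Legendre rule on $64$ equal subintervals, and $\eta=-\xi=1/(2\omega_1)$. Fourteen doubling steps are reported there. For this rule $\omega_n=1-\omega_1\approx1.0849\cdot10^{-3}$ and $\zeta<2$. Evaluating Theorem~\ref{thm:tr} at $k=9$ gives
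\[
\begin{aligned}
\|X-H_9\|_W&>2\cdot10^{-2}&&\text{for every }\gamma\ge\max_id_{ii},\\
\|X-H_9\|_W&<10^{-19}&&\text{for }\gamma=(2\omega_1\omega_n)^{-1/2}.
\end{aligned}
\]
\end{example}

\section{Conclusion}
The shifted doubling algorithm does not need $\ol M$ to be an M-matrix. If $M$ is an irreducible M-matrix, conditions~\eqref{par} and~\eqref{range} exclude breakdown and give quadratic convergence to the minimal nonnegative solution. The range~\eqref{range} is sharp and contains the optimal shifts. Balanced double shifts allow any shift size and any positive parameter of the centered Cayley transform.

The analysis assumes exact arithmetic and exact eigenpairs. In the critical case the eigenvectors come from the null vectors of $M$. Close to that case, eigenvectors for nonzero central eigenvalues can be ill-conditioned~\cite{IP}. The effect of errors in them, and of rounding errors, is not treated here.

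\end{document}
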